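# k-edge connectivity with disjunctive constraints: Exact feasibility threshold and rounding

Claude

*Autonomous unpublished manuscript*

**Keywords:** Network survivability; Disjunctive constraints; Conflict graph; Matroid union; Independent transversal

**Abstract.** We study $k$-edge-connected spanning subgraphs that use at most one edge from each of a given set of conflicting pairs. Let $k,\Delta\ge1$, and suppose that every edge is in conflict with at most $\Delta$ others. We prove that a solution exists whenever the graph has edge connectivity $\lambda\ge2(k+1)\Delta+2k-2$, which is $6\Delta+2$ for $k=2$. This threshold is exact for all $k$ and $\Delta$. One unit below it, feasibility is NP-complete unless $k=\Delta=1$. At or above it, for any nonnegative weights, some solution has at most a fraction $2k/\lambda$ of the total weight. Strictly above it, such a solution can be found in polynomial time for fixed $k$ and $\Delta$. The existence results follow from a rounding theorem for unions of $k$ independent sets of a matroid, which extends theorems of Haxell and of Aharoni and Berger.

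## 1. Introduction

A graph is *$k$-edge-connected* if it stays connected after the failure of any $k-1$ edges. Almudahka, Diarrassouba, Mahjoub, and Taktak (2023) combined this requirement, for $k=2$, with *disjunctive constraints*. These forbid the joint use of two links that tend to fail together or that belong to competing operators.

An instance consists of a graph $G=(V,E)$, weights $c\in\mathbb R_+^E$, and a set $C$ of pairs of edges in *conflict*. A *solution* is an edge set that contains no pair of $C$ and forms a $k$-edge-connected spanning subgraph. The *conflict degree* of the instance is the largest number of edges in conflict with a single edge.

Conflicts may leave an instance with no solution. Almudahka et al. avoid this by assuming that $G$ remains 2-edge-connected, and for their facet results 3-edge-connected, when every edge having a conflict is deleted. This assumption fails, even in a complete graph, as soon as each edge at some node has one conflict. The underlying design question is therefore left open: how much connectivity must the available links have to guarantee a survivable network, wherever the conflicts lie?

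### 1.1. Contributions

We answer this question exactly. For integers $k,\Delta\ge1$, put
$$t=(k+1)\Delta+k-1=k(\Delta+1)+\Delta-1 .$$

**Theorem 1.** *The following hold for instances of conflict degree at most $\Delta$.*

1. *If $G$ is $\lambda$-edge-connected and $\lambda\ge2t$, there is a solution of weight at most $\frac{2k}{\lambda}c(E)$ which is the union of $k$ edge-disjoint spanning trees.*
2. *Some instance on a simple $(2t-1)$-edge-connected graph has no solution. Unless $k=\Delta=1$, deciding feasibility on such graphs is NP-complete.*
3. *If $k$ and $\Delta$ are fixed, $c$ is rational and $\lambda\ge2t+1$, a solution as in (1) can be computed in deterministic polynomial time.*

Thus, for two-edge connectivity, feasibility is NP-complete at connectivity $6\Delta+1$ and guaranteed at $6\Delta+2$. At $6\Delta+3$, a solution can be found in polynomial time for fixed $\Delta$. The theorem also shows that asking for $k$ disjoint spanning trees, rather than just $k$-edge connectivity, does not raise the threshold.

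Part (1) comes from a rounding theorem for arbitrary matroids (Theorem 6), which has two further consequences.

- Under conflict degree at most $\Delta$, every matroid with $t$ disjoint bases has $k$ disjoint bases whose union is conflict-free. The number $t$ is best possible.
- For any conflicts, suppose that $x\ge0$ has value at least $2k+2$ on every cut, and value at most 1 on every set formed by an edge and the edges in conflict with it. Then some solution has weight at most $\frac k{k+1}\,c\cdot x$. The constant $2k+2$ is best possible.

### 1.2. Related works

Darmann, Pferschy, Schauer, and Woeginger (2011) show that the minimum spanning tree problem with conflicts is polynomial for conflict degree 1 and NP-hard for conflict degree 2. Branch-and-Cut algorithms are given by Samer and Urrutia (2015) for spanning trees and by Almudahka et al. (2023) for two-edge connectivity.

The closest existence results concern independent transversals. Haxell (1995, 2001) proves that if the nodes of a graph of maximum degree $\Delta$ are split into parts of size at least $2\Delta$, some stable set meets every part. Szabó and Tardos (2006) show that $2\Delta-1$ is not enough. Aharoni and Berger (2006) extend Haxell's theorem by topological methods: a matroid with $2\Delta$ disjoint bases has a stable base.

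Applied to the $k$-fold union of the graphic matroid, their theorem shows that edge connectivity $4k\Delta$ suffices for our problem. We know of no better earlier bound. It gives the existence statement of Theorem 1 when $k=1$ or $\Delta=1$. In general it exceeds the threshold by $2(k-1)(\Delta-1)$, so it is nearly twice the threshold when $k$ and $\Delta$ are large.

For several representatives per part, Aharoni et al. (2017) note that some stable set has at least $\lfloor|V_i|/(2\Delta)\rfloor$ nodes in each part $V_i$. For stable parts, Dai, Liu, and Zhang (2025) obtain $k$ nodes from parts of size $(k+\varepsilon)\Delta$ under a local sparsity assumption. Corollary 7 gives the proportion $1/(\Delta+1)$ in every graph, up to an additive loss smaller than 2.

Our proofs build on the following ideas.

- Proposition 4 uses Haxell's alternating trees. A version for one spanning forest appears in Section 3.3 of arXiv:2612.22466. The new point is that each step of the search is charged to $k$ elements of the current solution.
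- Lemma 5 extends to matroid unions the weight reduction of Aharoni, Berger, and Ziv (2007), as presented by Graf, Harris, and Haxell (2022). It is a fractional local ratio argument (Bar-Yehuda et al., 2006).
- Section 3 chains complete bipartite conflict graphs, as in the constructions of Haxell and Wdowinski (2024). Its doubling step was suggested by Hoffman's example in discrepancy theory (see Matoušek, 1999).
- Section 4 uses the lazy updates of Annamalai (2018) and Graf and Haxell (2020). Davies, Rothvoss, and Zhang (2020) use such updates in a different matroid setting.

### 1.3. Organization of the paper

Section 2 proves the rounding theorem and part (1) of Theorem 1. Section 3 constructs infeasible instances and proves part (2). Section 4 gives the algorithm of part (3). Open questions are collected in Section 5.

### 1.4. Notations

The graph $G$ is finite and loopless, has $n\ge2$ nodes, and may have parallel edges. For $\emptyset\ne W\subsetneq V$, the *cut* $\delta(W)$ consists of the edges with exactly one end in $W$. We write $x(A)=\sum_{e\in A}x_e$, and $\chi^A$ for the incidence vector of $A$.

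The *conflict graph* is $(E,C)$. For $A\subseteq E$, let $N(A)$ be the set of elements in conflict with some element of $A$, and let $N[A]=A\cup N(A)$. A set is *stable* if it contains no pair of $C$.

Let $M$ be a matroid on $E$ with rank function $r$ and closure operator $\operatorname{cl}$. A set is *$k$-independent* if it can be partitioned into $k$ independent sets. Such a partition is a *coloring*, with colors $1,\dots,k$. A *$k$-base* is a union of $k$ disjoint bases. We use two classical results.

- **Matroid union** (Edmonds, 1965; Schrijver, 2003, Chapter 42). The $k$-independent sets form a matroid $M^k$. A set $I$ is $k$-independent if and only if $|I\cap F|\le k\,r(F)$ for every flat $F$ of $M$. Given an independence oracle, this can be tested, and a coloring found, in polynomial time.
- **Tree packing** (Nash-Williams, 1961; Tutte, 1961; see Chopra, 1989). A vector $x\ge0$ dominates a convex combination of spanning trees if and only if, for every partition of $V$ into $p$ nonempty parts, the edges between parts have total value at least $p-1$.

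## 2. Polyhedral analysis and rounding

In Sections 2.1–2.3, $M$ is an arbitrary matroid on $E$ and $(E,C)$ is an arbitrary conflict graph.

### 2.1. Tight flats

Let $I$ be $k$-independent. A flat $F$ is *$I$-tight* if $|I\cap F|=k\,r(F)$. The flat $\operatorname{cl}(\emptyset)$ is tight. By submodularity, the closure of the union of two tight flats is tight. Hence there is a largest $I$-tight flat, denoted by $\sigma(I)$.

**Lemma 2.** *Let $I$ be $k$-independent.*

1. *For $e\notin I$, the set $I+e$ is $k$-independent if and only if $e\notin\sigma(I)$.*
2. *If $J\subseteq I$, then $\sigma(J)$ is $I$-tight, $\sigma(J)\subseteq\sigma(I)$, and $I\cap\sigma(J)\subseteq J$.*
3. *If $F$ is $I$-tight, each class of any coloring of $I$ meets $F$ in a base of $F$. In particular, $I\setminus F$ is $k$-independent in $M/F$.*
4. *If $I'$ is $k$-independent, $|I'|=|I|$ and $I\triangle I'\subseteq\sigma(I)$, then $\sigma(I')=\sigma(I)$.*

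**Proof.** Parts (1)–(3) follow directly from the inequalities $|I\cap F|\le k\,r(F)$. In (4), the sets $I$ and $I'$ have equally many elements in each flat containing $\sigma(I)$. So $\sigma(I)$ is $I'$-tight, and $\sigma(I)\subseteq\sigma(I')$. Then $\sigma(I')$ is $I$-tight, which gives equality. □

By (1), we can compute $\sigma(I)$ in polynomial time: for each $e$, test whether a new parallel copy of $e$ can be added to $I$.

**Lemma 3.** *Let $J\subseteq J'\subseteq I$, where $I$ is a colored $k$-independent set. Let $z\in\sigma(J')\setminus\sigma(J)$ with $z\notin I$. In polynomial time one can find $y\in(J'\setminus J)\cap\sigma(J')$ and a coloring of $I+z-y$ in which only elements of $J\setminus\sigma(J)$ have changed color. Moreover,*
$$\sigma(J''+z-y)=\sigma(J'')\quad\text{whenever }J'\subseteq J''\subseteq I .$$

**Proof.** Let $I^1,\dots,I^k$ be the color classes. On $I+z$, draw an arc $u\to v$ if, for some $p$, we have $u\notin I^p$, $v\in I^p$, and $v$ lies on a circuit of $M$ contained in $I^p+u$. By Lemma 2(3), no arc leaves an $I$-tight flat. So the set $P$ of elements reachable from $z$, including $z$, lies in $\sigma(J')$.

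Every class spans $\sigma(J')$. By the definition of the arcs, $I^p\cap P$ is therefore a base of $P$ for each $p$. If $I\cap P\subseteq J$, then $\operatorname{cl}(P)$ is a $J$-tight flat containing $z$, a contradiction.

Take a shortest path $z=u_0,u_1,\dots,u_m=y$ from $z$ to $I\setminus J$. Then $y\in I\cap\sigma(J')\subseteq J'$. The inner nodes lie in $J$. They avoid $\sigma(J)$, because no arc leaves this flat and $y\notin\sigma(J)$.

Give each $u_{i-1}$ the old color of $u_i$, and delete $y$. As the path has no shortcut, the elements entering and leaving any one class have a unique perfect matching of exchange arcs. Hence every class remains independent (Schrijver, 2003, Theorem 39.13). The last assertion follows from Lemma 2(4), since $y,z\in\sigma(J')\subseteq\sigma(J'')$. □

### 2.2. Barriers

A *barrier* of $M$ is a pair $(F,Y)$, where $F$ is a flat and $Y\subseteq E\setminus F$ is a nonempty stable set that is $k$-independent in $M/F$. Its *remainder* is
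$$R=E\setminus(F\cup N[Y]).$$

**Proposition 4.** *The matroid $M$ has a stable $k$-base, or a barrier whose remainder is covered by at most $|Y|/k$ sets of the form $N(u)\setminus\{y\}$ with $\{u,y\}\in C$.*

**Proof.** Given a stable $k$-independent set $I$ and elements $u_1,\dots,u_\ell$, put
$$J_j=I\setminus N(\{u_1,\dots,u_j\}),\qquad F_j=\sigma(J_j),\qquad B_j=J_{j-1}\setminus J_j,$$
with $J_0=I$. Call $(I;u_1,\dots,u_\ell)$ a *configuration* if $B_j\ne\emptyset$ for $1\le j<\ell$, and
$$u_j\notin F_{j-1}\cup N[I\setminus F_{j-1}]\cup N(\{u_1,\dots,u_{j-1}\})\qquad(1\le j\le\ell).\tag{1}$$

By (1) and Lemma 2(2), we have $u_j\notin I$ and $B_j=N(u_j)\cap I\subseteq F_{j-1}\setminus F_j$. So $r(F_j)<r(F_{j-1})$ whenever $B_j\neq\emptyset$, and there are finitely many configurations. One of them has $I=\emptyset$ and $\ell=0$. Choose a configuration whose *signature*
$$(-|I|,|B_1|,\dots,|B_\ell|,\infty)$$
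is lexicographically smallest.

Suppose that $\ell\ge1$ and $B_\ell=\emptyset$. Put $z=u_\ell$, so that $I+z$ is stable. Let $j\le\ell-1$ be the least index with $z\notin F_j$. If $j=0$, then $I+z$, with the empty sequence, is a configuration of smaller signature.

If $j\ge1$, apply Lemma 3 with $J=J_j$ and $J'=J_{j-1}$. It gives $y\in B_j$ such that $I'=I+z-y$ is $k$-independent. The element $z$ has no conflict with $u_1,\dots,u_j$, and $y,z\in F_{j-1}$. So replacing $I$ by $I'$ leaves $F_i$, $I\setminus F_i$ and $B_i$ unchanged for $i<j$, and turns $B_j$ into $B_j-y$. Thus $(I';u_1,\dots,u_j)$ is a configuration of smaller signature.

Both cases are impossible, so every $B_j$ is nonempty. Put $F=F_\ell$ and $Y=I\setminus F$. No element satisfies (1) with $j=\ell+1$, since appending it would decrease the signature. Therefore
$$E\setminus F\subseteq N[Y]\cup N(\{u_1,\dots,u_\ell\}).$$
As $F_0$ and $F_\ell$ are $I$-tight,
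$$|Y|\ge k\bigl(r(F_0)-r(F_\ell)\bigr)\ge k\ell .$$

If $Y=\emptyset$, then $\ell=0$ and $F=E$, so $I$ is a $k$-base. Otherwise $(F,Y)$ is a barrier by Lemma 2(3). Choose $y_j\in B_j\subseteq Y$ for each $j$. The $\ell$ sets $N(u_j)\setminus\{y_j\}$ cover the remainder. □

### 2.3. The rounding theorem

For $w\in\mathbb Z_+^E$, let $E_i=\{e:w_e\ge i\}$, and define a matroid on $E_1$ by
$$M_w=\bigoplus_{i\ge1}(M|E_i)/E_{i+1}.$$
Every base $T$ of $M_w$ is independent in $M$ and satisfies $|T\cap E_i|=r(E_i)$ for all $i\ge1$. Barriers of $M_w$ and their remainders are taken within $E_1$.

**Lemma 5.** *Let $x\in\mathbb R_+^E$ satisfy $x(A)\le k\,r(A)$ for all $A\subseteq E$. Suppose that a procedure returns, for every $w\in\mathbb Z_+^E$, either a stable $k$-base of $M_w$ or a barrier of $M_w$ with*
$$x(R)+\sum_{y\in Y}x(N[y])\le|Y|.\tag{2}$$
*Then, for every $w\in\mathbb Z_+^E$, there is a stable $k$-independent set $I$ of $M$ with $w(I)\ge w\cdot x$. It can be found with at most $w(E)+1$ calls to the procedure, and further time polynomial in $|E|$ and $w(E)$.*

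**Proof.** We use induction on $w(E)$, the case $w=0$ being trivial. If the procedure returns a stable $k$-base $I$ of $M_w$, then
$$w(I)=\sum_{i\ge1}k\,r(E_i)\ge\sum_{i\ge1}x(E_i)=w\cdot x .$$

Suppose it returns a barrier $(F,Y)$. Put
$$g=\chi^R+\sum_{y\in Y}\chi^{N[y]},\qquad w'=\max(w-g,0).$$
Then $g\ge1$ on $E_1\setminus F$, and $g=1$ on $Y$ because $Y$ is stable. In particular $w'(E)<w(E)$. By (2), we have $g\cdot x\le|Y|$.

*Claim.* Let $I$ be $k$-independent and $y\in Y\setminus I$. If $I+y$ is not $k$-independent, there is $z\in I\setminus Y$ with $w'_z\le w'_y$ such that $I+y-z$ is $k$-independent.

To prove the claim, let $i=w_y$, so that $w'_y=i-1$. Let $A=E_{i+1}\cup(F\cap E_i)$. Every element with $w'$-weight at least $i$ lies in $A$, and $y\notin A$.

We first check that $Y\setminus A$ is $k$-independent in $M/A$. Consider one color class of $Y$ in $M_w/F$. Its elements of $w$-weight $i$ are independent in $M/A$. For $h<i$, its elements of $w$-weight $h$ are independent in $M/E_{h+1}$, and $E_{h+1}$ contains $A$ and all heavier elements. So the part of this class outside $A$ is independent in $M/A$.

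Now let $Q$ be the circuit of $M^k$ in $I+y$. Its proper subset $Q\cap A$ is $k$-independent. If $Q\subseteq A\cup Y$, the preceding paragraph would make $Q$ itself $k$-independent. Hence $Q$ contains some $z\notin A\cup Y$, and this $z$ proves the claim.

By induction there is a stable $k$-independent set $I$ with $w'(I)\ge w'\cdot x$. Remove its elements of $w'$-weight zero. While some $y\in Y$ has $N[y]\cap I=\emptyset$, add $y$ to $I$, deleting an element $z$ as in the claim if necessary. Each step keeps $I$ stable and $k$-independent, does not decrease $w'(I)$, and increases $|I\cap Y|$.

At the end, $I$ meets $N[y]$ for every $y\in Y$, so $g(I)\ge|Y|$. Every element of $I$ has positive $w'$-weight or lies in $Y$, so $w=w'+g$ on $I$. Since $w\le w'+g$ on $E$,
$$w(I)=w'(I)+g(I)\ge w'\cdot x+g\cdot x\ge w\cdot x .$$
The recursion has depth at most $w(E)$, which gives the time bound. □

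**Theorem 6.** *Let $x\in\mathbb R_+^E$ satisfy $x(A)\le k\,r(A)$ for all $A\subseteq E$, and*
$$\max_{e\in E}x(N[e])+\frac1k\max_{u\in E,\;y\in N(u)}x(N(u)\setminus\{y\})\le1,\tag{3}$$
*where an empty maximum is zero. Then $x$ is a convex combination of incidence vectors of stable $k$-independent sets. Condition (3) holds in each of the following cases.*

- *(a) The conflict degree is at most $\Delta$, and $x_e\le k/t$ for all $e$.*
- *(b) $x(N[e])\le k/(k+1)$ for all $e$.*

**Proof.** Apply Proposition 4 to $M_w$ and the conflict graph induced on $E_1$. By (3), any barrier it gives satisfies (2). So, by Lemma 5, for every $w\in\mathbb Z_+^E$ some stable $k$-independent set has weight at least $w\cdot x$.

These sets are closed under taking subsets. Their convex hull is therefore described by nonnegativity and by inequalities with nonnegative integer coefficients. Hence it contains $x$.

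In case (a), the left side of (3) is at most $\bigl(k(\Delta+1)+\Delta-1\bigr)/t=1$. In case (b), it is at most $(1+\frac1k)\frac k{k+1}=1$. □

### 2.4. Consequences

**Corollary 7.** *Let the conflict degree be at most $\Delta$.*

1. *A matroid with $t$ disjoint bases has a stable $k$-base. This is false with $t-1$ in place of $t$.*
2. *For every partition $V_1,\dots,V_p$ of the nodes of the conflict graph, some stable set has at least $k_i=\lfloor(|V_i|-\Delta+1)/(\Delta+1)\rfloor$ nodes in each $V_i$.*

**Proof.** (1) Let $x$ equal $k/t$ on the $t$ bases and zero elsewhere. Theorem 6(a) applies. Since $x(E)=k\,r(E)$, every set in the convex combination is a $k$-base.

For sharpness, take a graph of maximum degree at most $\Delta$ with parts of size $2\Delta-1$ and no stable set meeting every part (Szabó & Tardos, 2006). Add $k-1$ disjoint cliques of size $\Delta+1$ inside each part. The parts now have size $t-1$, and no stable set has $k$ nodes in each of them. The partition matroid of rank one on each part is the required example.

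(2) Discard the parts with $k_i\le0$. If any remain, let $k=\max k_i$, and add $k-k_i$ new disjoint cliques of size $\Delta+1$ to $V_i$. Each part now has at least $t$ nodes. By (1), some stable set has $k$ nodes in each part, and at most $k-k_i$ of those in part $i$ are new. □

**Corollary 8.** *Let $G=(V,E)$ be a graph with conflicts. Let $x\in\mathbb R_+^E$ satisfy (3) and $x(\delta(W))\ge2k$ for every cut. Then $x$ dominates a convex combination of stable unions of $k$ edge-disjoint spanning trees.*

**Proof.** For a partition of $V$ into $p\ge2$ parts, the edges between parts have value at least $kp$. Also $(1-\frac1n)kp\ge k(p-1)$. By tree packing, there is a vector $x'\ge0$ such that, in the graphic matroid,
$$x'\le\left(1-\tfrac1n\right)x,\qquad x'(E)=k(n-1),\qquad x'(A)\le k\,r(A)\quad(A\subseteq E).\tag{4}$$
Apply Theorem 6 to $x'$. All sets in the convex combination have $k(n-1)$ edges, so they are $k$-bases. □

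**Proof of Theorem 1(1).** Put $x_e=2k/\lambda\le k/t$ for all $e$. Corollary 8 applies by Theorem 6(a). The lightest set in the convex combination has weight at most $c\cdot x$, and a union of $k$ edge-disjoint spanning trees is $k$-edge-connected. □

Now let the conflicts be arbitrary, and let $x\ge0$ satisfy
$$x(\delta(W))\ge2k+2\quad(\emptyset\ne W\subsetneq V),\qquad x(N[e])\le1\quad(e\in E).\tag{5}$$
By Theorem 6(b), Corollary 8 applies to $\frac k{k+1}x$. So there is a solution of weight at most $\frac k{k+1}\,c\cdot x$.

For metric weights, we obtain the order of magnitude of the worst-case price of conflicts.

**Corollary 9.** *Let $k=2$, and let $G$ be complete with $n\ge6\Delta+3$ nodes, metric weights and conflict degree at most $\Delta$. Let $L$ be the length of a shortest Hamiltonian cycle, ignoring conflicts. Then some solution has weight at most $(3\Delta+2)L$. In some such instances, every solution has weight at least $(\Delta+2)L/2$.*

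**Proof.** Join the nodes that are at most $t=3\Delta+1$ steps apart on a shortest Hamiltonian cycle. This subgraph is $2t$-edge-connected (Harary, 1962). By the triangle inequality, it weighs at most $t(t+1)L/2$. Theorem 1(1) gives a solution of weight at most $(t+1)L$.

For the lower bound, take the metric of a cycle with $n$ unit edges, where $\Delta+1$ divides $n$. Here $L=n$. For each $d\le\Delta+1$, split the $n$ edges of length $d$ into conflict cliques of size $\Delta+1$. A solution has at least $n$ edges, and at most $n/(\Delta+1)$ of each such length. Its weight is at least $\frac n{\Delta+1}\sum_{d=1}^{\Delta+1}d=(\Delta+2)n/2$. □

## 3. Infeasible instances and complexity

We first build a graph with two terminals in which only the cuts separating the terminals may have fewer than $2t-1$ edges. We then enlarge those cuts by a doubling operation that preserves infeasibility. Note that $t\ge2k\ge2$.

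### 3.1. The basic graph

Let $q=2\Delta+2$. The graph $H$ has nodes $v_0,\dots,v_q$, and its terminals are $v_0$ and $v_q$. Its edges are:

- for $1\le i\le q$, a *bundle* of $t-1$ parallel edges between $v_{i-1}$ and $v_i$;
- for odd $i$ with $1\le i\le q+1$, a *chord* $f_i$ between $v_{\max(i-3,0)}$ and $v_{\min(i,q)}$.

For $1\le i\le q$, let $D_i=\delta(\{v_0,\dots,v_{i-1}\})$. This cut consists of bundle $i$ together with $f_i$ and $f_{i+2}$ if $i$ is odd, and together with $f_{i+1}$ if $i$ is even.

We have $t-1=(k-1)(\Delta+1)+\Delta+(\Delta-1)$. Split bundle $i$ into $k-1$ conflict cliques of size $\Delta+1$, a set $A_i$ of size $\Delta$, and a set $A'_i$ of size $\Delta-1$.

Put $Q_1=A_1\cup A'_1\cup\{f_1\}$. For $i=2,\dots,q$, choose $T_i\subseteq Q_{i-1}$ of size $\Delta$, put every edge of $T_i$ in conflict with every edge of $A_i$, and set
$$Q_i=\begin{cases}(Q_{i-1}\setminus T_i)\cup A'_i\cup\{f_i\}&\text{if $i$ is odd,}\\(Q_{i-1}\setminus T_i)\cup A'_i&\text{if $i$ is even.}\end{cases}$$
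By induction $|Q_i|=2\Delta-\lfloor i/2\rfloor$, so every $T_i$ can be chosen.

The conflict graph is a disjoint union of copies of $K_{\Delta+1}$, copies of $K_{\Delta,\Delta}$, and isolated nodes. The set $Q=Q_q\cup\{f_{q+1}\}$ has $\Delta$ edges, none of which has a conflict.

**Lemma 10.** *In $H$, every cut separating the terminals has at least $t$ edges, and every other cut has at least $2t-1$. Every stable set with at least $k$ edges in each $D_i$ meets $Q$.*

**Proof.** A cut separating the terminals is some $D_i$ or contains at least three bundles. In both cases it has at least $t$ edges.

Any other cut is $\delta(W)$ with $W\subseteq\{v_1,\dots,v_{q-1}\}$. If the nodes of $W$ are not consecutive, the cut contains four bundles, and $4(t-1)\ge2t-1$. Otherwise $W=\{v_a,\dots,v_b\}$, and the cut contains two bundles and a chord. This chord is $f_{b+3}$ if $b$ is even, $f_{b+2}$ if $b$ is odd and $a<b$, and $f_b$ if $a=b$ is odd.

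Let $S$ be stable with $|S\cap D_i|\ge k$ for all $i$. The cliques of bundle $i$ contain at most $k-1$ edges of $S$. So $S$ contains an edge of $A_i\cup A'_i$ or a chord of $D_i$.

Let $i^*$ denote the least odd integer greater than $i$. We show by induction that $S$ meets $Q_i\cup\{f_{i^*}\}$. If $i=1$, or if $S$ avoids $A_i$, this follows from the preceding paragraph. If $i\ge2$ and $S$ meets $A_i$, then $S$ avoids $T_i$. By induction, $S$ then meets
$$(Q_{i-1}\setminus T_i)\cup\{f_{(i-1)^*}\}\subseteq Q_i\cup\{f_{i^*}\}.$$
The case $i=q$ says that $S$ meets $Q$. □

### 3.2. Raising the connectivity

**Theorem 11.** *For all $k,\Delta\ge1$, some instance of conflict degree at most $\Delta$ on a simple $(2t-1)$-edge-connected graph has no solution.*

**Proof.** For $m\ge t$, an *$m$-gadget* is a graph with two terminals and conflict degree at most $\Delta$ such that:

- (i) every cut separating the terminals has at least $m$ edges;
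- (ii) every other cut has at least $2t-1$ edges;
- (iii) every stable set has fewer than $k$ edges in some cut separating the terminals.

To put two graphs *in series*, identify one terminal of each and keep the other two as terminals. This preserves (i) and (ii). Indeed, a cut separating the new terminals separates the terminals of one part. Any other cut either separates the terminals of both parts, and so has at least $2m$ edges, or contains a cut of type (ii) of one part. Moreover, a cut separating the terminals of one part is, as an edge set, a cut separating the new terminals.

Put two copies of $H$ in series, and put each edge of one copy of $Q$ in conflict with each edge of the other. A stable set avoids one of the two copies of $Q$. By Lemma 10, this is a $t$-gadget.

Given an $m$-gadget, add a new edge between its terminals. Put two copies of the result in series, and put the two new edges in conflict. Properties (i) and (ii) hold with $m+1$. A stable set omits one of the new edges, and (iii) applies to the corresponding copy. So we obtain an $(m+1)$-gadget.

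Repeating this gives a $(2t-1)$-gadget, which is $(2t-1)$-edge-connected and has no solution.

To make the graph simple, replace each node $v$ by a complete graph on $\deg(v)+1\ge2t$ nodes whose edges have no conflicts. Attach the old edges at $v$ to distinct nodes of this complete graph. Every cut is now an old cut or contains at least $2t-1\ge k$ new edges. So this operation keeps the graph $(2t-1)$-edge-connected and does not affect feasibility. □

**Remark 1.** In these instances, the vector $x_e=1/(\Delta+1)$ satisfies $x(N[e])\le1$, and it gives every cut value at least $2k+2-5/(\Delta+1)$. Letting $\Delta$ grow shows that no constant smaller than $2k+2$ in (5) guarantees a solution.

### 3.3. Complexity below the threshold

**Theorem 12.** *Fix $(k,\Delta)\ne(1,1)$. Feasibility is NP-complete for instances of conflict degree at most $\Delta$ on simple $(2t-1)$-edge-connected graphs.*

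**Proof.** Membership in NP is clear. We first prove hardness with no condition on the graph.

Satisfiability is NP-complete when each variable occurs at most three times (Tovey, 1984). After removing repeated literals within clauses and eliminating pure literals, each literal occurs in one or two clauses. Take a root and one node per clause. Join each clause node to the root by $k-1$ parallel edges with no conflicts.

If $\Delta\ge2$, add an edge from a clause node to the root for each literal of that clause. If $\Delta=1$, and hence $k\ge2$, add one edge per literal. It joins the two clauses containing the literal, or joins its only clause to the root. In both cases, put edges of opposite literals in conflict. The conflict degree is at most $\Delta$.

A solution exists exactly when some stable set of literal edges covers all clause nodes. In the second case this uses the fact that any set of two or more clause nodes already has at least $2(k-1)\ge k$ edges to the root. So the instance is feasible exactly when the formula is satisfiable.

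Next we raise the connectivity. Start with the instance of Theorem 11, and delete its conflicts one at a time until it first becomes feasible. Call the result $G^*$, and let $f$ be an edge of the last deleted pair. Every solution of $G^*$ contains $f$, and $f$ has at most $\Delta-1$ conflicts. The size of $G^*$ is a constant.

Add $2t-1$ new edges from the root to each clause node. For each new edge $e$, take a fresh copy of $G^*$, identify one of its nodes with the root, and put $e$ in conflict with its copy of $f$. The resulting graph is $(2t-1)$-edge-connected and has conflict degree at most $\Delta$.

The pieces meet only at the root. So a spanning subgraph is $k$-edge-connected exactly when its restriction to every piece is. A solution must contain every copy of $f$, and hence none of the new edges $e$. Thus feasibility is unchanged. Finally, make the graph simple as in Theorem 11. □

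Theorems 11 and 12 prove Theorem 1(2). The excluded case $k=\Delta=1$ is a matroid intersection problem.

## 4. A polynomial algorithm

The proof of Proposition 4 gives no polynomial time bound. We now replace its single elements by large layers, at the price of a slightly larger remainder.

**Proposition 13.** *Fix $k,\Delta\ge1$ and $\varepsilon>0$. Given a matroid by an independence oracle and a conflict graph of maximum degree at most $\Delta$, one can find in polynomial time a stable $k$-base or a barrier with*
$$|R|\le\left(\frac{\Delta-1}{k}+\varepsilon\right)|Y|.$$

The difficulty is to keep the factor $1/k$ when a layer has many elements. We achieve this by removing the conflicts of a layer one color at a time.

### 4.1. Algorithm description

Let $0<\mu<1/(3k)$ be a rational constant, to be chosen later, and let $\gamma=\mu^{k+1}/2$. The algorithm keeps a colored stable $k$-independent set $I$ and nonempty sets $X_1,\dots,X_\ell$, called *layers*. Layer $j$ has a *stage* $s_j\in\{1,\dots,k+1\}$. Initially $I=\emptyset$ and $\ell=0$.

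For $0\le j\le\ell$, the current state determines
$$J_j=I\setminus N(X_1\cup\dots\cup X_j),\qquad F_j=\sigma(J_j),$$
$$\Phi_j=1+|I\setminus F_j|+|I\setminus J_j|,\qquad\varphi_j=\lfloor\log_{1+\gamma}\Phi_j\rfloor .$$
By Lemma 2, $|I\setminus J_j|\le|I\setminus F_j|=|I|-k\,r(F_j)$.

If $s_j\le k$, an element of $X_j$ is *ready* when it has no neighbor in $I$ of color $s_j$. Layer $j$ is *blocked* if $s_j\le k$ and at most $\mu|X_j|$ of its elements are ready. The algorithm repeats whichever of the following steps applies.

**Build.** *All layers are blocked.* Starting with $X=\emptyset$, add elements one at a time from outside
$$\operatorname{cl}(F_\ell\cup X)\cup N[I\setminus F_\ell]\cup N[X_1\cup\dots\cup X_\ell]\cup N[N[X]].\tag{6}$$
As soon as $|X|\ge\mu\Phi_\ell$, append $X$ as a new layer at stage 1. If the set (6) becomes all of $E$ before this happens, stop.

**Advance.** *The first layer $j$ that is not blocked has $s_j\le k$.* Delete all later layers. Replace $X_j$ by its set of ready elements, and increase $s_j$ by one.

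**Insert.** *Some layer has stage $k+1$.* This layer has just been advanced, so it is the last one. Let $\ell$ be its index, put $Z=X_\ell$, and remove it.

- If $Z\not\subseteq F_0$, add an element of $Z\setminus F_0$ to $I$, compute a new coloring, and delete all layers.
- Otherwise, treat the elements $z\in Z$ in turn. Skip $z$ if it lies in the current $F_{\ell-1}$. If it does not, let $j$ be the least index with $z\notin F_j$, and exchange $z$ into $I$ by Lemma 3, with $J=J_j$ and $J'=J_{j-1}$. Afterwards, find the first $i$ for which $\varphi_i$ has decreased during this step, and delete all layers after $i$.

We show below that such an index $i$ exists.

### 4.2. Analysis

**Proof of Proposition 13.** *Invariants.* Every existing layer $j$ has the following properties.

- (a) $X_j$ is disjoint from $I$ and from $N[X_1\cup\dots\cup X_{j-1}]$. The sets $N[u]$, $u\in X_j$, are pairwise disjoint, and $N(X_j)\cap I\subseteq F_{j-1}$.
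- (b) No element of $X_j$ has a neighbor in $I$ of color less than $s_j$, and $|X_j|\ge\mu^{s_j}\Phi_{j-1}$.
- (c) Since the layer was built, $|I|$ and $\varphi_{j-1}$ have not changed, $F_{j-1}$ has only grown, and $|I\setminus J_{j-1}|$ has not increased. The set $X_j$ is independent in $M/F$, where $F$ is the value of $F_{j-1}$ when the layer was built.

Build establishes these properties by (6), and Advance preserves them. In Insert, (a) and (b) show that $I\cup Z$ is stable and that $Z$ avoids the closed neighborhoods of all remaining layers.

Consider an exchange of $z$ for $y$ at index $j$. For $i<j$, the set $J_i$ becomes $J_i+z-y$, so $F_i$ and $\Phi_i$ are unchanged by Lemma 3. For $i\ge j$, the set $J_i$ becomes $J_i+z$, so $F_i$ can only grow and $|I\setminus J_i|$ decreases by one.

The neighbors in $I$ of layers $1,\dots,j$ lie outside $J_j$. Those of later layers lie in $F_j$, by (a). So, by Lemma 3, no remaining neighbor of a layer changes color. This preserves (a) and (b), and the final deletion of layers preserves (c).

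*Blocked layers.* In a blocked layer $j$, the elements that are not ready have distinct neighbors of color $s_j$. These neighbors lie in $F_{j-1}\setminus F_j$. By Lemma 2(3), each color has exactly $r(F_{j-1})-r(F_j)$ elements there. Hence
$$r(F_{j-1})-r(F_j)\ge(1-\mu)|X_j|.\tag{7}$$
Together with (b), this gives $\Phi_j\ge(1+\gamma)\Phi_{j-1}$, and so $\varphi_j>\varphi_{j-1}$.

*Progress in Insert.* Suppose that $Z\subseteq F_0$. Exchanges do not change $F_0$, and the first layer is built outside $F_0$, so $\ell\ge2$. Let $\Phi$ be the value of $\Phi_{\ell-1}$ at the start of the step.

By (b), $|Z|\ge2\gamma\Phi$. By (c), the value of $\Phi_{\ell-1}$ was less than $(1+\gamma)\Phi$ when layer $\ell$ was built. So $r(F_{\ell-1})$ has grown by at most $\gamma\Phi$ since then. Thus $Z$ has a subset $Z'$ of size at least $\gamma\Phi$ that is independent in $M/F_{\ell-1}$ at the start of the step.

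Each element of $Z'$ that enters $I$ decreases $|I\setminus J_{\ell-1}|$ by one. The others lie in the final $F_{\ell-1}$, whose rank has therefore grown by at least their number. Consequently $\Phi_{\ell-1}$ falls to at most $(1-\gamma)\Phi\le\Phi/(1+\gamma)$. So $\varphi_{\ell-1}$ decreases, and the index $i$ exists.

*Running time.* Every step that does not stop the algorithm lexicographically decreases
$$(-|I|,\varphi_1,-s_1,\dots,\varphi_\ell,-s_\ell,\infty).$$
At the start of a Build step, the $\varphi_j$ are strictly increasing integers between 0 and $\Lambda=\log_{1+\gamma}(2|E|+1)$, and all stages are at most $k$. There are at most $(|E|+1)(k+1)^{\Lambda+1}$ such vectors. This is polynomial in $|E|$, and it bounds the number of Build steps.

Advance and Insert decrease $\sum_j(k+2-s_j)$, while Build increases it by at most $k+1$. So the total number of steps is polynomial. Each takes polynomial time.

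*Output.* When the algorithm stops, all layers are blocked, the set (6) equals $E$, and $|X|<\mu\Phi_\ell$. Put $Y^*=I\setminus F_\ell$ and $m=|Y^*|$. By (7),
$$\sum_j|X_j|\le\frac{m}{k(1-\mu)}.$$
If $m=0$, then $\ell=0$, $\Phi_0=1$ and $X=\emptyset$. So $F_0=E$, and $I$ is a stable $k$-base.

Suppose that $m\ge1$. Then $|X|<3\mu m$. Put $F=\operatorname{cl}(F_\ell\cup X)$. Each color class of $Y^*$ is independent in $M/F_\ell$. Deleting at most $|X|$ of its elements makes it independent in $M/F$. Let $Y$ be the union of the resulting classes. Then $|Y|\ge(1-3k\mu)m>0$, so $(F,Y)$ is a barrier.

By (6), its remainder is covered by the three sets
$$N[Y^*\setminus Y],\qquad N[N[X]],\qquad N[X_1\cup\dots\cup X_\ell]\setminus N[Y^*].$$
A layer element that is not ready has a neighbor in $Y^*$, so it contributes at most $\Delta-1$ elements to the third set. A ready element contributes at most $\Delta+1$. Therefore
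$$\frac{|R|}{|Y|}\le\frac1{1-3k\mu}\left(3k\mu(\Delta+1)+3\mu(\Delta^2+1)+\frac{\Delta-1+2\mu}{k(1-\mu)}\right).$$
The right side tends to $(\Delta-1)/k$ as $\mu\to0$. It remains to choose $\mu$ small enough in terms of $k$, $\Delta$ and $\varepsilon$. □

### 4.3. Weighted instances

**Proof of Theorem 1(3).** Let $M$ be the graphic matroid of $G$, and let $x'$ satisfy (4) for the vector $x_e=2k/\lambda$. Apply Proposition 13 to the matroids $M_w$ with $\varepsilon=1/(2k)$. Since $\lambda\ge2t+1$, every barrier it returns satisfies
$$x'(R)+\sum_{y\in Y}x'(N[y])\le\frac{2k}{2t+1}\left(\frac tk+\frac1{2k}\right)|Y|=|Y|.$$
So Lemma 5 applies to $x'$ with a polynomial procedure.

We may assume $c(E)>0$, since otherwise $c$ can be replaced by unit weights. Put
$$\theta=\frac{c(E)}{n|E|},\qquad\tilde c_e=\lceil c_e/\theta\rceil,\qquad K=\tilde c(E)+1,\qquad w_e=K-\tilde c_e .$$
Then $\tilde c(E)\le(n+1)|E|$, so $w(E)$ is polynomially bounded. Lemma 5 finds in polynomial time a stable $k$-independent set $I$ with
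$$K|I|-\tilde c(I)\ge Kk(n-1)-\tilde c\cdot x'.$$
As $\tilde c\cdot x'<K$, this forces $|I|=k(n-1)$, and then $\tilde c(I)\le\tilde c\cdot x'$. Thus $I$ is a union of $k$ edge-disjoint spanning trees, and
$$c(I)\le\theta\,\tilde c\cdot x'\le\left(1-\frac1n\right)\frac{2k}\lambda\left(1+\frac1n\right)c(E)\le\frac{2k}\lambda\,c(E).\qquad\square$$

## 5. Concluding remarks

We have determined the least edge connectivity that guarantees a conflict-free $k$-edge-connected spanning subgraph, for every $k\ge1$ and every bound $\Delta\ge1$ on the conflict degree. The guarantee allows every edge to have conflicts, and it comes with a bound on the weight.

Two questions are not settled here. First, our algorithm needs one unit of connectivity above the threshold, and its exponent grows rapidly with $k$ and $\Delta$. We do not know whether a solution can be found in polynomial time at connectivity exactly $2t$. Second, the infeasible instances of Section 3 are far from complete. For complete graphs and $k=2$, Theorem 1 guarantees a solution when $n\ge6\Delta+3$, but we have not shown that this bound is sharp.
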